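# A Cube-Root Law for Weakly Learning Monotone Functions under Nearly Uniform Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Li and Valiant showed that monotone Boolean functions are weakly learnable in polynomial time from uniform positive and negative examples, but not under arbitrary distributions. The range between these extremes is considered here. Say that the distributions have *distortion* $\kappa$ if the probabilities of any two examples with the same label differ by a factor of at most $e^\kappa$. Say that a learner has *cost* $T$ if it obtains advantage $1/T$ from $T$ examples.

We prove that for $\kappa\le n$ the cost is at least $\exp(\Omega((n\kappa^2)^{1/3}))$, even with membership queries and uniform negative examples. Computation aside, this exponent is correct to within a factor $O(\log^{2/3}n)$ and an additive $O(\log n)$. Polynomial-time weak learning is possible exactly when $\kappa=O(\log^{3/2}n/\sqrt n)$. For $\kappa\le1$ we give an algorithm whose running time is optimal, up to polynomial equivalence, among statistical query algorithms. The same construction shows that under exactly uniform distributions, one negation gate raises the cost to $\exp(\Omega(n^{1/3}))$, even for nearly balanced targets. All bounds are unconditional and are measured against the number of variables $n$.

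**Key words:** Machine Learning, Weak Learning, Monotone Functions, Statistical Queries.

## 1 Introduction

We study how much uniformity is needed to learn a monotone Boolean function weakly. Theorem 15 of Kearns, Li and Valiant [KLV94] gives a polynomial-time algorithm with advantage $\Omega(1/n)$ when the positive and negative examples are uniformly distributed. Those authors note that the theorem fails for arbitrary distributions and for arbitrary functions. Our goal is to find where it begins to fail, and how quickly.

The uniform case is well understood. For roughly balanced targets, Blum, Burch and Langford [BBL98] raised the advantage to $\Omega(1/\sqrt n)$. They also used random DNF formulae to show that polynomially many queries cannot give more than $O(\log n/\sqrt n)$. O'Donnell and Wimmer [OW13] attained that bound. A hypothesis with advantage $\gamma$ survives distortion of order $\gamma$, so these results suggest a limit near $\log n/\sqrt n$. They do not establish any limit, and the true one is higher. Dachman-Soled et al. [DFTWW15] proved statistical query lower bounds when a small fraction of the labels is corrupted. In our setting every label is correct, and no region of the cube can be suppressed. We know of no earlier superpolynomial lower bound on the sample size for weak learning in this setting.

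The results are of three kinds: information-theoretic lower bounds, upper bounds, and a tight bound for statistical queries. Throughout, let
$$F=(n\kappa^2\ln^2 n)^{1/3},\qquad G=n\kappa^2/\ln^2 n .$$

In Section 3 we construct a random monotone score whose values at random points look independent. In Section 4 we use it to show that weak learning costs $\exp(\Omega((n\kappa^2)^{1/3}))$ for $\kappa\le n$. The bound also holds in the group learning model of [KLV94]. Thus changing the probability of each positive example by at most one percent raises the cost from polynomial to $\exp(\Omega(n^{1/3}))$. We also prove a bound of $\exp(\Omega((nk^2)^{1/3}))$ for $k$-alternating functions under uniform distributions, for $2\le k\le n$. This shows that the distinguisher of Chen et al. [CGLLS22] is optimal up to logarithmic factors in the exponent.

In Section 5 we give, for $\kappa\le1$, an algorithm whose cost and running time are $n^{O(1)}\exp(O(\min(F,G)))$. With the lower bound, this places the threshold for polynomial weak learnability at $\kappa=\Theta(\log^{3/2}n/\sqrt n)$. For $\kappa>1$ we obtain cost $n^{O(1)}\exp(O(F))$, but with no bound on computation. In Section 6 we show that for $\kappa\le1$ every statistical query algorithm has cost $\exp(\Omega(\min(F,G)))$.

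The cube root arises as follows. A random DNF formula with terms of length $w$ is unpredictable from $2^{\Omega(w)}$ examples, except that heavier inputs are more likely to be positive. Within $t$ standard deviations of the middle of the cube, this tendency can be cancelled by distortion about $wt/\sqrt n$. The rest of the cube has probability $e^{-\Omega(t^2)}$. Taking $t^2=w$ gives $\kappa\approx w^{3/2}/\sqrt n$.

## 2 Definitions and Notation

### 2.1 Functions and distributions

**The cube.** We identify $x\in\{0,1\}^n$ with a subset of $\{1,\dots,n\}$. *Layer* $j$ consists of the points with $|x|=j$. We write $U$ for the uniform distribution and $x^S=\prod_{i\in S}x_i$. Targets $f:\{0,1\}^n\to\{0,1\}$ are nonconstant, and $\mu=\mathbf E_U f$. A function is *$k$-alternating* if it changes value at most $k$ times along every increasing chain.

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. We assume that $n$ is sufficiently large.

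**Distortion.** As in [KLV94], the oracles POS and NEG draw from a distribution $D^+$ on $f^{-1}(1)$ and a distribution $D^-$ on $f^{-1}(0)$. These have *distortion* $\kappa$ if $D^+(x)\le e^\kappa D^+(y)$ for all positive $x,y$, and likewise for $D^-$. The densities $\rho^\pm=2^nD^\pm$ then satisfy
$$e^{-\kappa}\frac f\mu\le\rho^+\le e^{\kappa}\frac f\mu,\qquad e^{-\kappa}\frac{1-f}{1-\mu}\le\rho^-\le e^{\kappa}\frac{1-f}{1-\mu}.\tag{1}$$
Distributions with bounded probability ratios were studied for DNF formulae in [FMK92].

### 2.2 The cost of learning

**Weak learning.** A *weak learner of cost $T$* knows $n$ and $\kappa$ and makes at most $T$ oracle calls. With probability at least $2/3$ it outputs a possibly randomized hypothesis whose error is at most $1/2-1/T$ on each of $D^+$ and $D^-$. It must do so for every permitted target and pair of distributions. As in Theorem 15 of [KLV94], we compare $T$ with $n$, and not with the length of a formula for $f$.

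**Group learning.** A *group learner of cost $T$* is defined in the same way, except that its hypothesis $h$ classifies a $T$-tuple of independent examples, all from $D^+$ or all from $D^-$. The *gap* of $h$ is its acceptance probability in the first case minus that in the second. A successful hypothesis has gap at least $2/T$. Every weak learner is a group learner of the same cost. If membership queries are allowed, they count as oracle calls.

**Statistical queries.** A *statistical query learner of cost $T$* [K98] is a weak learner that receives no examples. It may instead ask $T$ times for $\mathbf E_{D^+}\psi$ or $\mathbf E_{D^-}\psi$, where $\psi$ takes values in $[0,1]$. It must succeed whenever the answers are accurate to within $1/T$.

**Tests.** A set $R$ *separates by* $\Delta$ if $|D^+(R)-D^-(R)|\ge\Delta$. Suppose that a known family $\mathcal R$ contains such a set. Estimate all the probabilities $D^\pm(R)$ to within $\Delta/8$, and choose the set whose two estimates differ most. Let $a\in[0,1]$ be their average and $s$ the sign of their difference. The hypothesis that accepts $x$ with probability
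$$\tfrac12+\tfrac s2(1_R(x)-a)$$
has both errors at most $1/2-\Delta/8$. The procedure uses $O(\Delta^{-2}\log(2|\mathcal R|))$ examples, or $2|\mathcal R|$ statistical queries. Its confidence can be raised at logarithmic expense.

### 2.3 Some analytic facts

We use Hoeffding's bound: a sum of $n$ independent bits deviates from its mean by more than $s$ in a given direction with probability at most $e^{-2s^2/n}$.

Let $\mathbf E_p$ and $\Pr_p$ refer to independent bits with mean $p$, and put $\mu_p=\mathbf E_pf$. The functions $\chi_S=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis, and $\hat g(S)=\mathbf E_p[g\chi_S]$. Let $\partial_ig$ be the value of $g$ with bit $i$ set to 1, minus its value with bit $i$ set to 0.

**Fact P1** (see [O14]). For every real function $g$,
$$\frac d{dp}\mathbf E_pg=\sum_i\mathbf E_p\partial_ig,\qquad \sum_S|S|\hat g(S)^2=p(1-p)\sum_i\mathbf E_p(\partial_ig)^2 .$$

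**Fact P2** (Talagrand [T94]). There is a constant $K$ such that for $1/4\le p\le3/4$ and Boolean $f$, with $I_i=\mathbf E_p|\partial_if|$,
$$\mu_p(1-\mu_p)\le K\sum_i \frac{I_i}{\ln(e/I_i)} .$$

The next two facts are used only in Section 6. They concern the uniform distribution on a single layer $j$, where $n/4\le j\le3n/4$. On such a layer, $g^{\le d}$ denotes the orthogonal projection of $g$ onto the polynomials of degree at most $d$.

**Fact L1** (see [D88]). The functions on the layer form an orthogonal sum of spaces $V_i$, for $0\le i\le\min(j,n-j)$. The spaces $V_0,\dots,V_d$ span the polynomials of degree at most $d$. The $V_i$ are inequivalent absolutely irreducible representations of the symmetric group, of dimensions $\binom ni-\binom n{i-1}$. Hence, by Schur orthogonality, a random permutation $\pi$ of the variables satisfies
$$\mathbf E_\pi\langle\psi,\pi g\rangle^2=\sum_i\|\psi_i\|_2^2\,\|g_i\|_2^2/\dim V_i ,$$
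where $\psi_i$ and $g_i$ are the components in $V_i$.

**Fact L2** (a consequence of [LY98]; see [FKMW18]). There is a constant $H>1$ such that $\|P\|_4\le H^d\|P\|_2$ for every polynomial $P$ of degree at most $d$.

## 3 A Tool for Lower Bounds: A Random Monotone Score

In this section we give a continuous version of the random DNF formula of [BBL98]. The score is a minimum of independent weights, as in min-wise hashing [B97]. Continuity will let us prescribe the probability of a positive label exactly on each layer.

Fix $w\le n/8$. Give each set $S$ of $w$ variables an independent exponential weight $\tau_S$ of mean 1. Put $N_j=\binom jw$, and for $|x|\ge w$ define
$$\xi(x)=\min_{S\subseteq x}\tau_S,\qquad Z(x)=N_{|x|}\,\xi(x).$$
Then $\xi$ is nonincreasing, and each $Z(x)$ is exponential with mean 1.

For $1\le L\le n/4$, the *window* $J$ consists of the layers within $L$ of $n/2$. For $j\in J$ we have
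$$N_{j+1}/N_j=1+\frac w{j+1-w}\le e^{8w/n}.\tag{2}$$
Thus $N_j$ varies over the window by a factor of at most $e^\sigma$, where $\sigma=16wL/n$.

The first lemma adapts the exposure argument of [BBL98].

**Lemma 1** *Consider a process that adaptively evaluates $Z$ at no more than $m$ points. At each step it either names a point or requests a uniformly random one. Each random point $x$ can be given a value $Z'$, exponential with mean 1 and independent of $x$ and of the past, such that with probability at least $1-m^22^{-w}$ we have $Z'=Z(x)$ at every random point with $|x|\ge w$. The process may also use the values $Z'$ in making its choices.*

**Proof:** Whenever $Z(x)$ is evaluated, reveal also the set attaining the minimum, and call that set *found*. For an unfound $S$, let $\ell_S$ be the largest value of $\xi$ at an evaluated point containing $S$, or 0 if there is none. Given the past, the variables $\tau_S-\ell_S$ for unfound $S$ are independent exponentials of mean 1.

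Let $\Phi$ be the number of found sets plus the sum of $\ell_S$ over unfound sets. An evaluation at $x$ finds at most one new set. It increases the sum by at most $\sum_S(\tau-\ell_S)^+$, where $S$ ranges over the unfound subsets of $x$ and $\tau$ is their least weight. If there are any such subsets, this quantity is the cumulative hazard at $\tau$, so it has mean 1. Hence $\mathbf E\Phi\le2(i-1)$ before step $i$.

Now let $x$ be a random point with $|x|\ge w$. Draw fresh exponentials $\eta_S$ for $S\subseteq x$. Put $\tau'_S=\eta_S$ if $S$ is found or $\eta_S\le\ell_S$, and put $\tau'_S=\tau_S$ otherwise. Given $x$ and the past, the $\tau'_S$ are independent exponentials of mean 1. Let $Z'=N_{|x|}\min_{S\subseteq x}\tau'_S$.

Call the step *bad* if the first case occurs for some $S$. Given the past, this event is independent of the unfound weights. At a bad step we may therefore compute $Z'$ from a conditionally independent copy of those weights. This preserves the law of $Z'$ and ensures that $Z'$ reveals nothing further about the $\tau_S$. For $|x|<w$, draw $Z'$ afresh.

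At a step that is not bad, $Z'=Z(x)$. A uniform point contains a given $S$ with probability $2^{-w}$, so step $i$ is bad with probability at most $2^{-w}\mathbf E\Phi$. Summing over $i$ proves the lemma. □

**Lemma 2** *Let $C\le w\le n/16$ and $L=\sqrt{wn}$. On each layer $j\in J$, let $f(x)=1$ exactly when $Z(x)$ lies in a fixed interval, and let $\varphi_j$ be the probability of this event. Outside the window let $f$ be fixed in advance. Let $D^\pm$ weight the positive and negative points $x$ in proportion to numbers $a^\pm_{|x|}\in(0,1]$, where*
$$a^+_j\varphi_j=a^-_j(1-\varphi_j)\ge2^{-w/16}\qquad(j\in J).$$
*Suppose an algorithm makes at most $T\le2^{w/8}$ oracle calls, including membership queries, and outputs a hypothesis on $T$-tuples. Then the probability that $f$ is nonconstant and the gap is at least $1/T$ is at most $2^{-w/4}$.*

**Proof:** After the algorithm outputs $h$, draw two positive groups $X_1^+,X_2^+$ and two negative groups $X_1^-,X_2^-$. Let
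$$Y=\big(h(X_1^+)-h(X_1^-)\big)\big(h(X_2^+)-h(X_2^-)\big).$$
Then $\mathbf EY$ is the expected square of the gap. Both are taken to be 0 if $f$ is constant.

Implement POS by drawing uniform points and accepting $x$ with probability $a^+_{|x|}f(x)$. Implement NEG similarly. We compare this experiment with a simulation that uses the same points and coins, but decides acceptance from $Z'$ in place of $Z(x)$. A simulated call *aborts*, and returns $0^n$, if it draws a point outside the window or rejects $Q=\lceil w2^{w/16}\rceil$ points.

In the simulation, both oracles accept a point of layer $j\in J$ with the same probability, whatever the past. All examples are therefore independent of the past and have a common law. So the simulated $Y$ has mean 0.

The simulation evaluates at most $m=5TQ$ points. By Lemma 1 and Hoeffding's bound, the two experiments differ with probability at most
$$\varepsilon=m^22^{-w}+2me^{-2w}+5Te^{-w}=O(w^22^{-5w/8}).$$
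The expected squared gap is thus at most $2\varepsilon$. By Markov's inequality, the probability in question is at most $2\varepsilon T^2=O(w^22^{-3w/8})$. This is below $2^{-w/4}$ for large $w$. □

## 4 Two Negative Results

The bounds in this section hold for every hypothesis representation and any amount of computation.

### 4.1 Monotone functions under distortion

**Theorem 3** *Let $C/\sqrt n\le\kappa\le n$. Every group learner for the monotone functions under distortion $\kappa$ has cost at least $\exp(c(n\kappa^2)^{1/3})$. This holds even if membership queries are allowed, $D^-$ is uniform, and $D^+$ weights the positive points $x$ by a known function of $|x|$.*

**Proof:** For any $w$ and $L$ as in Section 3, define a random function $f_{w,L}$ as follows. It is 0 below the window and 1 above it. Inside the window it is 1 exactly when $\xi(x)\le\alpha$, where $\alpha=(\ln2)/\max_{j\in J}N_j$.

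This function is monotone and nonconstant, and $\varphi_j=1-e^{-\alpha N_j}$. Since $e^{-\sigma}\ln2\le\alpha N_j\le\ln 2$ and $1-e^{-y}$ is concave,
$$\tfrac12e^{-\sigma}\le\varphi_j\le\tfrac12\le1-\varphi_j\le\tfrac12e^{\sigma}\qquad(j\in J).\tag{3}$$

Take $w=\lfloor2^{-20}(n\kappa^2)^{1/3}\rfloor$ and $L=\sqrt{wn}$. Then $2\sigma=32w^{3/2}/\sqrt n\le\kappa$. Since $w\le2^{-20}n$, we also have $2\sigma\le w/32$.

Let $a_j^-=e^{-2\sigma}$ for all $j$. Let $a_j^+=e^{-2\sigma}(1-\varphi_j)/\varphi_j$ in the window, and $a_j^+=1$ outside it. By (3), every $a_j^+$ lies in $[e^{-2\sigma},1]$. Hence $D^-$ is uniform and the distortion is at most $\kappa$. For $j\in J$ and large $w$,
$$a_j^+\varphi_j=a_j^-(1-\varphi_j)\ge\tfrac12e^{-w/32}\ge2^{-w/16}.$$
By Lemma 2, a learner of cost at most $2^{w/8}$ succeeds on $f_{w,L}$ with probability less than $2/3$. It therefore fails on some fixed target. □

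At $\kappa=n$ this gives a bound of $2^{\Omega(n)}$, as in the distribution-free case.

### 4.2 Functions with few alternations under uniform distributions

In Theorem 3 the weights cancel the growth of $\varphi_j$. A second monotone function, negated, can do the same work.

**Theorem 4** *Let $2\le k\le n$ and $T=\lfloor\exp(c(nk^2)^{1/3})\rfloor$.*

*(i) There is a random $k$-alternating function for which $T$ uniform labeled examples are within total variation distance $1/T$ of $T$ uniform points labeled by fair coins.*

*(ii) The $k$-alternating functions with $1/3\le\mu\le2/3$ have no group learner of cost $T$ under uniform $D^+$ and $D^-$, even with membership queries.*

*For $k=2$, both statements hold for functions $g_1\wedge\neg g_2$ with $g_1$ and $g_2$ monotone.*

**Proof:** Take $w=\lfloor2^{-20}(nk^2)^{1/3}\rfloor$, $L=\sqrt{wn}$ and $b=\lfloor k/2\rfloor$. Choose $c$ so that $T\le2^{w/8}$. Divide the window into at most $b$ bands, each of at most $\lceil|J|/b\rceil$ consecutive layers. By (2), $N_j$ varies within a band by a factor of at most $e^{\sigma/b}\le e^{1/4}$.

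For $y<\ln2$ let $\theta(y)=-\ln(e^{-y}-1/2)$. An exponential variable of mean 1 lies in $(y,\theta(y)]$ with probability exactly $1/2$. The function $\theta$ is convex, so $y\theta'(y)-\theta(y)$ is increasing for $y>0$. At $y=1/2$ this expression exceeds $0.6$. Hence $\theta(y)/y$ is increasing on $[1/2,\ln2)$.

In a band with lowest layer $i$, put $y_j=N_j/(2N_i)$. Then $1/2\le y_j\le e^{1/4}/2<\ln2$. On layer $j$ let $f(x)=1$ exactly when $y_j<Z(x)\le\theta(y_j)$. Let $f=0$ outside the window.

On the band, $f=g_1\wedge\neg g_2$, where
$$g_1(x)=\Big[\xi(x)\le\frac{\theta(y_{|x|})}{y_{|x|}}\cdot\frac1{2N_i}\Big],\qquad g_2(x)=\Big[\xi(x)\le\frac1{2N_i}\Big].$$
Both functions are monotone on the band. Along any chain, the positive points in each band therefore form an interval, and $f$ is $2b$-alternating. If $b=1$, extend $g_1$ and $g_2$ by 0 below the window and by 1 above it.

Every $\varphi_j$ equals $1/2$. By Lemma 1, the distance in (i) is at most $T^22^{-w}+2Te^{-2w}\le1/T$.

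Applying (i) to the first two labels gives $\mathbf E(2\mu-1)^2\le2/T$. So $1/3\le\mu\le2/3$ except with probability at most $18/T$. Part (ii) now follows from Lemma 2 with all weights equal to 1. □

Chen et al. [CGLLS22] distinguish any $k$-alternating function from a random function, using uniform examples, in time $\exp(\tilde O((nk^2)^{1/3}))$. Part (i) matches their exponent up to logarithmic factors. The lower bounds of Blais et al. [BCOST15] for these classes concern learning with much larger advantage.

## 5 Weak Learning under Distortion

### 5.1 An algorithm for distortion at most one

A *test of order $d$* is a set obtained by specifying a layer, and requiring some $d$ or fewer variables to be all 1 or to be all 0. There are at most $2(n+1)^{d+1}$ such tests. Our algorithm applies the procedure of Section 2.2 to them.

The analysis uses two earlier ideas. Playing the growth of a monotone function against its largest influence is the method of [OW13]. Moving away from the middle layer until low-degree approximation becomes possible is the method of [CGLLS22]. Here both must withstand unknown weights and an arbitrarily small $\mu$.

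**Theorem 5** *For $0\le\kappa\le1$, the monotone functions have a weak learner under distortion $\kappa$ whose cost and running time are at most $n^C\exp(C\min(F,G))$. The learner can be implemented with statistical queries at the same cost.*

**Proof:** We may assume $\kappa\ge1/n$. We may also assume $\mu\le1/2$, since replacing $f(x)$ by $1-f(\bar x)$ exchanges the two labels and preserves the family of tests. Let $\Delta_d$ be the largest separation achieved by a test of order $d$, and put
$$\lambda(p)=\ln\frac{\mu_p}{1-\mu_p}.$$
Lemmas 6 and 8 below do not require $\kappa\le1$.

**Lemma 6** *Let $0<\delta\le1/4$ and $0<\zeta\le e^{-\kappa}(1-e^{-\kappa})$. Suppose that*
$$\Delta_d\le\frac{\zeta^2e^{-\kappa-6\delta^2n}}{8(n+1)}.\tag{4}$$
*Then every $p\in[1/2-\delta,1/2]$ satisfies*
$$\big|\mathbf E_p[x^S(\rho^+-\rho^-)]\big|\le\zeta\qquad(|S|\le d),\tag{5}$$
*and some $p$ in this interval satisfies $\lambda'(p)\le3\kappa/\delta$.*

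**Proof:** Write $p=1/2-\beta$, define $u$ by $e^u=4e^\kappa/\zeta$, and let $j_0=pn-\sqrt{un/2}$. On a layer $j\ge j_0$, the density of $\Pr_p$ relative to $U$ is
$$(1-2\beta)^j(1+2\beta)^{n-j}\le e^{2\beta(n-2j)}\le e^{4\beta^2n+2\beta\sqrt{2un}}\le e^{6\delta^2n+u}.$$
These layers contribute at most $(n+1)\Delta_de^{6\delta^2n+u}\le\zeta/2$ to (5).

The fraction of positive points in a layer is nondecreasing, so it is at most $2\mu$ on layers $j\le n/2$. By (1), each of $\rho^+$ and $\rho^-$ has average at most $2e^\kappa$ on such a layer. The layers below $j_0$ have probability at most $e^{-u}$ under $\Pr_p$. They contribute at most $2e^{\kappa-u}=\zeta/2$, and (5) follows.

Now take $p=1/2-\delta$ and $S=\emptyset$. By (1), $\mathbf E_p\rho^-\ge e^{-\kappa}(1-\mu_p)/(1-\mu)\ge e^{-\kappa}$. Hence
$$e^\kappa\frac{\mu_p}\mu\ge\mathbf E_p\rho^+\ge\mathbf E_p\rho^--\zeta\ge e^{-\kappa}\mathbf E_p\rho^-\ge e^{-2\kappa}\frac{1-\mu_p}{1-\mu}.$$
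Thus $\lambda(1/2)-\lambda(1/2-\delta)\le3\kappa$, and the mean value theorem applies. □ (Lemma 6)

By Fact P1, the value of $p$ supplied by Lemma 6 satisfies
$$\sum_iI_i\le\frac{3\kappa}\delta\,\mu_p(1-\mu_p).\tag{6}$$

**Lemma 7** *If $1/n\le\kappa\le n^{-1/3}$, then $\Delta_1\ge n^{-C}e^{-CG}$.*

**Proof:** Take $\delta=12K\kappa/\ln n$ and $\zeta=n^{-2}$. It suffices to show that (4) fails for $d=1$. Suppose that it holds. By (6) and Fact P2, some variable has $I_i\ge n^{-1/4}$.

We have $\mathbf E_p[x_if]=p(\mu_p+(1-p)I_i)$ and $\mu_p\le1-p$. The nonzero values of $\rho^+$ are within a factor $e^\kappa$ of one another, as are those of $\rho^-$. Therefore
$$\frac{\mathbf E_p[x_i\rho^+]}{\mathbf E_p\rho^+}\ge e^{-\kappa}p(1+I_i),\qquad \frac{\mathbf E_p[x_i\rho^-]}{\mathbf E_p\rho^-}\le e^\kappa p .$$
Since $\kappa\le n^{-1/3}$, these ratios differ by $\Omega(n^{-1/4})$. But (5) and the bound $\mathbf E_p\rho^-\ge e^{-\kappa}$ imply that they differ by $O(n^{-2})$. □ (Lemma 7)

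**Lemma 8** *Suppose $\kappa\ge1/n$, $F\le n/16$ and $\mu\le\min(1/2,4e^{-2\kappa})$. Let $d=\lceil48F/\ln n\rceil$. Then $\Delta_{2d}\ge n^{-C}e^{-CF}$.*

**Proof:** Take $\delta=(\kappa\ln n/n)^{1/3}$. Then $\delta^2n=F=(\kappa\ln n)/\delta$, so $\delta\le1/4$ and $\kappa\le F$. Take $\zeta=\frac12e^{-\kappa}(16(n+1))^{-d}$. It suffices to show that (4) fails for order $2d$.

Suppose that it holds, and take $p$ as in (6). Let $P=\sum_{|S|\le d}\hat f(S)\chi_S$. By Fact P1,
$$\mathbf E_p(f-P)^2\le\frac{3\kappa}{4\delta d}\,\mu_p\le\frac{\mu_p}{64}.$$
Hence $\mathbf E_p[P^2(1-f)]\le\mu_p/64$. By the triangle inequality, $\mathbf E_p[P^2f]\ge(7/8)^2\mu_p$. Using (1) and the assumption on $\mu$, we obtain
$$\mathbf E_p[P^2(\rho^+-\rho^-)]\ge\frac34e^{-\kappa}\frac{\mu_p}\mu-\frac{e^\kappa\mu_p}{32}\ge\frac58e^{-\kappa}\frac{\mu_p}\mu\ge e^{-\kappa}\mu_p .$$

Now expand $P^2$ in the monomials $x^S$, which have degree at most $2d$. The absolute values of the coefficients of $\chi_S$ sum to at most $4^{|S|}$. By Cauchy–Schwarz, the corresponding sum for $P$ is at most $4^d(n+1)^{d/2}\sqrt{\mu_p}$. The sum for $P^2$ is at most the square of this. By (5), the expectation above is therefore at most $\zeta(16(n+1))^d\mu_p=\frac12e^{-\kappa}\mu_p$, a contradiction. □ (Lemma 8)

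For $\kappa\le1$ we have $4e^{-2\kappa}>1/2$, so Lemma 8 applies. There are $n^{O(1)}e^{O(F)}$ tests of order $2d$, and this gives the bound in terms of $F$. If $G<F$, then $\kappa<\ln^2n/\sqrt n$, and Lemma 7 gives the bound in terms of $G$. This completes the proof of Theorem 5. □

**Corollary 9** *The monotone functions are polynomially weakly learnable under distortion $\kappa(n)$ if and only if $\kappa(n)=O(\log^{3/2}n/\sqrt n)$. The same is true of polynomial group learnability. Both statements hold with or without membership queries.*

**Proof:** If the condition holds, then $G=O(\log n)$ and Theorem 5 applies. A majority vote over a group of polynomial size then gives any desired accuracy, as in Theorem 22 of [KLV94]. If the condition fails, Theorem 3 applied with $\min(\kappa,n)$ gives a superpolynomial bound along a sequence of values of $n$. □

### 5.2 A sample bound for large distortion

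For large $\kappa$ we need a set on which the target is constant apart from a fraction $e^{-\Omega(\kappa)}$. Truncating a Fourier expansion is too crude for this. We argue instead about a random target and its log-odds at each point. The conditioning step below is the pinning argument of [M08, RT12].

**Theorem 10** *For $\kappa\ge1$, the monotone functions have a weak learner under distortion $\kappa$ of cost at most $n^C\exp(CF)$. No bound on its running time is claimed.*

**Proof:** We begin with a statement that does not involve distortion.

**Lemma 11** *Let $B\ge1$ and $0<\delta\le1/4$. Put $d=\lceil B/\delta\rceil+2$ and $m=\lceil256(n+1)^{2d+2}e^{2B}\rceil$. There is a distribution on sets $R$ with $U(R)\ge e^{-4\delta^2n}/(4n^2)$ that has the following property. Each monotone $f$ is, with probability at least $2^{-m-2}$, constant on all but a fraction $2e^{-B}$ of $R$.*

**Proof:** By the minimax theorem, it suffices to take an arbitrary random monotone $f$ and find one set $R$ that works with probability at least $2^{-m-2}$.

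Let $\nu$ choose a layer uniformly and then a point uniformly within it. Note that $\Pr_p\le(n+1)\nu$ for every $p$. Draw $x,y_1,y_2,\dots$ independently from $\nu$. Let $v_i$ be the expected variance of $f(x)$, given the points and the labels $f(y_1),\dots,f(y_i)$.

Conditioning on a bit $f(y)$ reduces the variance of $f(x)$, on average, by
$$\mathrm{Cov}(f(x),f(y))^2/\mathrm{Var}f(y)\ge4\,\mathrm{Cov}(f(x),f(y))^2,$$
where $0/0$ is read as 0. Since $v_0\le1/4$, for some $i<m$ the expected squared conditional covariance is at most $1/(16m)$. Fix points $y_1,\dots,y_i$ for which this bound holds. Label patterns of probability below $2^{-m-1}$ have total probability at most $1/4$. By Markov's inequality, there is therefore a pattern of probability at least $2^{-m-1}$ given which
$$\mathbf E_{x,y\sim\nu}\mathrm{Cov}(f(x),f(y))^2\le1/m.\tag{7}$$
Condition on this pattern from now on.

Let $\varphi(x)=\Pr[f(x)=1]$ and $\Lambda(x)=\ln(\varphi(x)/(1-\varphi(x)))$. Call $x$ *decided* if $|\Lambda(x)|>B$, allowing infinite values. Define $g(x)=0$ at decided points, and elsewhere
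$$g(x)=\frac{f(x)-\varphi(x)}{\sqrt{\varphi(x)(1-\varphi(x))}}.$$
If $x\le z$, monotonicity gives $\mathrm{Cov}(f(x),f(z))=\varphi(x)(1-\varphi(z))$. When both points are undecided, it follows that
$$\mathbf E_f(g(z)-g(x))^2=2-2e^{-(\Lambda(z)-\Lambda(x))/2}\le\Lambda(z)-\Lambda(x).\tag{8}$$
When either point is decided, the left side is at most 1.

Let $\bar\Lambda$ be $\Lambda$ truncated to $[-B,B]$; it is nondecreasing. By Fact P1 and the mean value theorem, some $p\in[1/2-\delta,1/2]$ has $\sum_i\mathbf E_p\partial_i\bar\Lambda\le2B/\delta$. We claim that $q=\Pr_p[x\text{ is decided}]$ exceeds $1/n$.

Suppose not. The edge through $x$ in direction $i$ has a decided endpoint with probability at most $q/(p(1-p))$. By (8) and Fact P1,
$$\mathbf E_f\sum_S|S|\hat g(S)^2\le\frac B{2\delta}+nq\le\frac B{2\delta}+1.\tag{9}$$
At undecided points, $\varphi(1-\varphi)\ge e^{-B}/4$. So for independent $x,y$ drawn from $\Pr_p$, Cauchy–Schwarz and (7) give
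$$\mathbf E_f\,\hat g(S)^2=\mathbf E_{x,y}\big[\chi_S(x)\chi_S(y)\,\mathbf E_f[g(x)g(y)]\big]\le\frac{4e^B(n+1)}{\sqrt m}.$$
The sets with $|S|\le d$ thus carry expected weight at most $1/4$. The total expected weight is $1-q\ge3/4$. Hence the left side of (9) is at least $(d+1)/2$, contradicting the choice of $d$.

One of the sets $\{\Lambda>B\}$ and $\{\Lambda<-B\}$ therefore has probability greater than $1/(2n)$ under $\Pr_p$. Call it $R$. By Cauchy–Schwarz, $\Pr_p[R]^2\le U(R)(1+4\delta^2)^n$, so $R$ is large enough.

At each point of $R$, the function $f$ takes its less likely value with probability at most $e^{-B}$. By Markov's inequality, $R$ works with conditional probability at least $1/2$. □ (Lemma 11)

If $F>n/16$, use all single points as tests. One of them separates by $2^{-n}$.

Otherwise, apply Lemma 11 with $B=4\kappa$ and $\delta=(\kappa\ln n/n)^{1/3}$. Then $m=n^{O(1)}e^{O(F)}$. Let $\mathcal R$ consist of $2^{m+4}$ independent sets from that lemma, together with the tests of Lemma 8.

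If $\min(\mu,1-\mu)\le4e^{-2\kappa}$, Lemma 8 provides a separating test. If not, then with probability at least $1-e^{-4}$ the target is constant on all but a fraction $2e^{-B}$ of some sampled $R$. By (1), one of $D^\pm(R)$ is at least $e^{-\kappa}(1-2e^{-4})U(R)$. The other is at most
$$e^\kappa\cdot\frac{2e^{-4\kappa}U(R)}{4e^{-2\kappa}}=\tfrac12e^{-\kappa}U(R).$$

In both cases a member of $\mathcal R$ separates by $n^{-O(1)}e^{-O(F)}$. Since $\log|\mathcal R|=n^{O(1)}e^{O(F)}$, the procedure of Section 2.2 has the stated cost. □

## 6 Optimality among Statistical Query Algorithms

In this section we show that both terms in Theorem 5, with their logarithms, are necessary for statistical queries. We adjust the weights in Theorem 3 until each distribution has exactly uniform low-degree moments on every layer of the window. The use of duality and hypercontractivity for such a purpose follows [DFTWW15].

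**Theorem 12** *Let $\kappa\le1$ and $\min(F,G)\ge C$. Every statistical query learner for the monotone functions under distortion $\kappa$ has cost at least $\exp(c\min(F,G))$.*

**Proof:** Choose $c_1>0$ with $H^{4c_1}\le(4/3)^{1/8}$. For a large constant $C_1$, put
$$w=\Big\lceil C_1\max\big(\ln n,\ (n\kappa^2/\ln n)^{1/3}\big)\Big\rceil,\qquad d=\lfloor c_1w\rfloor,\qquad L=\frac{\kappa n}{32w}.$$
Then $\sigma=\kappa/2$ and $d+1\le\sqrt n$. Also $L^2/n=\Theta(\min(F,G))$ and $d\ln n=\Omega(F)$. We start from the random function $f=f_{w,L}$ defined in the proof of Theorem 3.

**Step 1: choosing the target.** Fix a layer $j\in J$. The variables $b_S=e^\alpha[\tau_S>\alpha]-1$ are independent and have mean 0. On the layer,
$$1-f(x)=(1-\varphi_j)\prod_{S\subseteq x}(1+b_S).$$
Expanding the product gives
$$\varphi_j-f(x)=(1-\varphi_j)\sum_{\mathcal S\ne\emptyset}\Big(\prod_{S\in\mathcal S}b_S\Big)x^{\cup\mathcal S},\tag{10}$$
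where $\mathcal S$ ranges over collections of $w$-element sets. The random coefficients in (10) are orthogonal.

Each monomial $M$ in (10) has mean at most $(3/4)^w$ on the layer. By Fact L2 and Hölder's inequality,
$$\|M^{\le2d}\|_2^2\le H^{4d}\|M\|_{4/3}^2\le H^{4d}(3/4)^{w/2}\|M\|_2^2.$$
Summing over $\mathcal S$, we get
$$\mathbf E_f\|(f-\varphi_j)^{\le2d}\|_2^2\le H^{4d}(3/4)^{w/2}\,\mathbf E_f\|f-\varphi_j\|_2^2\le H^{4d}(3/4)^{w/2}.$$
We can therefore fix one $f$ such that, on every layer of the window,
$$\|(f-\varphi_j)^{\le2d}\|_2\le\zeta,\qquad\text{where }\zeta=\sqrt{n+1}\,H^{2d}(3/4)^{w/4}.$$
For large $C_1$ we have $\zeta H^{2d}\le n^{-2}$.

**Step 2: choosing the distributions.** On layer $j\in J$, let $(\phi,q)$ be either $(f,\varphi_j)$ or $(1-f,1-\varphi_j)$. By (3), $q\ge1/4$. We claim that some function $\eta$ with $|\eta|\le\gamma=23n^{-2}$ satisfies
$$(\phi(1+\eta))^{\le d}=q.\tag{11}$$

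The set $\{(\phi\eta)^{\le d}:|\eta|\le\gamma\}$ is compact and convex. Its largest inner product with a polynomial $P$ of degree at most $d$ is $\gamma\mathbf E[|P|\phi]$. By the separating hyperplane theorem, it suffices to prove $|\langle P,\phi-q\rangle|\le\gamma\mathbf E[|P|\phi]$ for all such $P$ with $\|P\|_2=1$.

The left side is at most $\zeta$. Since $P^2$ has degree at most $2d$,
$$\mathbf E[P^2\phi]\ge q-\zeta\|P\|_4^2\ge1/8.$$
Hölder's inequality gives $\mathbf E[P^2\phi]\le(\mathbf E[|P|\phi])^{2/3}(\mathbf EP^4)^{1/3}$. Hence $\mathbf E[|P|\phi]\ge H^{-2d}/23$, and the claim follows.

Let $g^+$ and $g^-$ be the two resulting functions $\phi(1+\eta)/q$ on the window. Outside it, put $g^+=2f$ and $g^-=2(1-f)$. Let $D^\pm$ be proportional to $g^\pm$. By (3), the distortion is at most $\sigma+3\gamma\le\kappa$.

**Step 3: permuting the variables.** Apply a random permutation $\pi$ to $f$ and $D^\pm$. Let $\omega\le2e^{-2L^2/n}$ be the probability under $U$ of missing the window. By (11), $|\mathbf E_Ug^\pm-1|\le\omega$. So for any query $\psi$,
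$$|\mathbf E_{\pi D^\pm}\psi-\mathbf E_U\psi|\le2\omega+\Big|\sum_{j\in J}U(\text{layer }j)\,\langle\psi,\pi(g^\pm-1)\rangle_j\Big|,\tag{12}$$
where $\langle\cdot,\cdot\rangle_j$ is the inner product on layer $j$.

On each layer of the window, $g^\pm-1$ is bounded by 4 and has no component in $V_0,\dots,V_d$. For $d<i\le n/2$,
$$\dim V_i\ge\frac1n\binom n{d+1}\ge n^{(d-1)/2}.$$
By Fact L1 and convexity, the sum in (12) has second moment at most $16n^{-(d-1)/2}$.

Now consider a learner of cost $T\le\exp(c\min(F,G))$. For small $c$ we have $2\omega\le1/(2T)$. Fix the learner's coins and answer each query $\psi$ by $\mathbf E_U\psi$. This determines its queries and its hypothesis, whose acceptance probability we regard as one further query.

By Markov's inequality, all these queries have expectation strictly within $1/T$ of $\mathbf E_U\psi$ under both $\pi D^+$ and $\pi D^-$, except with probability $O(T^3n^{-(d-1)/2})=o(1)$. When that happens the answers are valid, and the gap of the hypothesis is less than $2/T$. Thus, against the oracle that returns $\mathbf E_U\psi$ whenever this is valid, the learner succeeds with probability $o(1)$ on average over $\pi$. □

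For every fixed $0<\kappa\le1$, Theorems 5 and 12 give statistical query cost $\exp(\Theta(n^{1/3}\log^{2/3}n))$.

## 7 Concluding Remarks

We have determined the distortion that Theorem 15 of [KLV94] can tolerate, up to a constant factor, and the statistical query cost beyond that point for $\kappa\le1$.

Two questions remain. For unrestricted learners, the exponents in our upper and lower bounds differ by as much as $\log^{2/3}n$. By Theorem 12, any improvement of the upper bound for $\kappa\le1$ must go beyond statistical queries. We also do not know whether the cost in Theorem 10 can be achieved with a comparable running time.
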